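# Survival Analysis with an Unknown Common Copula: The Cost of Verifying Censored Records Is Dimension-Free

Claude

*Autonomous unpublished manuscript*

## Abstract

Under dependent censoring, a density estimate of the observed data can be converted into individual survival functions if the copula of the event and censoring times is known. The observed data cannot reveal that copula. We study the design in which the event time is verified for a random sample of $m$ individuals. We consider one event time and one censoring time on a finite horizon, under boundedness, positivity and smoothness conditions, with a copula from no prescribed family. If the copula does not vary with the covariates, any density estimate with error $\varepsilon$ can be postprocessed into survival functions with error $O(\varepsilon+m^{-1/2})$, uniformly in time and in mean square over the covariates. The constant does not depend on the covariate space or distribution. For $n\ge m$ ordinary records, $d$ uniform covariates, $\beta$-Hölder covariate effects and a time-Lipschitz event density, the minimax rate is $n^{-\beta/(2\beta+d)}+m^{-1/2}$. Verifying a vanishing fraction of the records therefore recovers the rate of uncensored data. Without a common copula the rate is $m^{-\beta/(2\beta+d)}$, and we determine the transition between the two cases.

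## 1 Introduction

Conditional density estimation is a standard learning task, and many models are available for it. Survival analysis adds censoring. We want the law of an event time $T_1$ given a feature vector $x$, but we see only the minimum of $T_1$ and a censoring time $T_2$, together with which came first. The paper *Survival Analysis via Density Estimation* (SADE below) reduces the second task to the first. It fits any density estimator to the observed pair and then recovers the margins, using the copula of $(T_1,T_2)$. This follows the copula-graphic approach of Zheng & Klein (1995), Carrière (1995) and Rivest & Wells (2001).

The reduction needs the copula as an input, and no amount of censored data can supply it (Tsiatis, 1975). Appendix A of SADE suggests a remedy: trace a few censored patients to find their event times, estimate the copula from them, and apply it to everyone. It gives no estimator or guarantee for this proposal.

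The difficulty is circular. Placing a patient on the copula scale requires that patient's conditional margins. The small verified sample is too small to estimate these margins accurately, and the large sample determines them only through the copula. Moreover, patients with different features reveal different parts of the copula.

We answer three questions, for two risks on a finite horizon. Throughout we impose Assumption 1, which asks for bounded densities, positivity and a smooth copula.

**Q1: Can verified records replace the known copula in a model-agnostic reduction?** Yes, if the copula is common to all feature vectors. Any first-step estimate with error $\varepsilon$ yields individual survival functions with error $O(\varepsilon+m^{-1/2})$ from $m$ randomly verified records (Theorem 1). The margins may depend on $x$ in an arbitrary measurable way, and the copula need not be parametric or Archimedean.

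**Q2: How many records must be verified?** For $\beta$-Hölder effects of $d$ uniform features and a time-Lipschitz event density, the minimax rate from $n$ ordinary and $m\le n$ verified records is $n^{-\beta/(2\beta+d)}+m^{-1/2}$ (Theorem 2). Thus $m$ of order $n^{2\beta/(2\beta+d)}$ is necessary and sufficient to match the rate without censoring. Choosing adaptively whom to trace does not improve the rate.

**Q3: What if the copula varies with the features?** In the same smoothness class, variation of size $\gamma_0$ adds exactly $\min\{\gamma_0,m^{-\beta/(2\beta+d)}\}$ to the minimax rate (Theorem 2). With unrestricted variation, the ordinary records do not improve the rate at all.

Tracing censored patients is an established design, known as double sampling (Baker et al., 1993; Frangakis & Rubin, 2001). It has been used to test independent censoring (Lee & Wolfe, 1998) and to estimate population survival probabilities semiparametrically (Qian et al., 2019). Our target is the whole map from features to survival curves. Without tracing, the copula can be identified by restricting both its family and the margins (Czado & Van Keilegom, 2023; Deresa & Van Keilegom, 2024; Zhang et al., 2024). It can also be identified by combining an Archimedean form with exclusion restrictions (Akhmedov, 2026; Tedesco, 2026).

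Verified records are semi-competing risks data, usually analyzed with a parametric copula (Fine et al., 2001). A common copula is also called the simplifying assumption (Gijbels et al., 2015). Under it, Portier & Segers (2018) estimate the copula at the parametric rate from complete data with one covariate, using margins estimated faster than the fourth root of the sample size. Here the verified sample need not estimate the margins at any rate. To our knowledge, a dimension-free verification cost for individual survival functions is new.

## 2 Preliminaries

Let $X$ take values in a measurable space. Given $X=x$, the times $T_1,T_2$ have continuous distribution functions $F_k(\cdot|x)$ with $F_k(0|x)=0$, and copula $C_x$. The copula is *common* if $C_x$ does not depend on $x$. Put $T=T_1\wedge T_2$, let $\Delta\in\{1,2\}$ be the index of the minimum, and write
$$V_k(t|x)=\Pr(T\le t,\ \Delta=k\mid x).$$
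Time is scaled so that the horizon is $[0,1]$. All conditional objects are taken to be measurable in $x$.

**Ordinary and Verified Records.** An ordinary record is $(X,T,\Delta)$. A verified record also contains $T_1\wedge1$, which requires tracing only when $\Delta=2$. We observe $n$ ordinary and $m$ verified records, drawn independently from the same population. For an independent test point $X_0$, the risk of an estimator is
$$\mathcal R(\hat F_1)=\Big(\mathbb E\sup_{t\le1}\big|\hat F_1(t|X_0)-F_1(t|X_0)\big|^2\Big)^{1/2}.$$
We write $\|\cdot\|_p$ for the $L^p$ norm over all randomness, including $X_0$, and $\|\cdot\|=\|\cdot\|_2$.

**Survivor-Mass Representation.** Call $F_1(T_1|x)$ the *level* of the event. The quantity $Q_x(a,b)=b-C_x(a,b)$ is the probability that this level exceeds $a$ while $F_2(T_2|x)\le b$. We encode the copula by the function $G_x$ satisfying
$$G_x\big(a,Q_x(a,b)\big)=\partial_1C_x(a,b).\tag{1}$$
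To interpret it, order the individuals who survive past level $a$ by their censoring times. Then $G_x(a,y)$ is the fraction of events at level $a$ that come from the first $y$ units of this surviving mass. These coordinates do not require the margin $F_2$.

## 3 Three-Step Algorithm

Fix constants $0<\kappa,\ell<1\le L$, and put $A=L/\ell$ and $\Lambda=2L/\ell$. Let $\mathcal G$ be the set of functions $H:[0,A]\times[0,L]\to[0,1-\ell]$ such that

- $H$ is $\Lambda$-Lipschitz for the $\ell^1$ norm;
- $H(a,\cdot)$ is nondecreasing, with $H(a,0)=0$.

We extend $H$ to $y\in\mathbb R$ by clipping $y$ to $[0,L]$. The set $\mathcal G$ is convex and compact in the uniform norm.

### 3.1 Step 1: Density Estimation

A pair $(V_1,V_2)$ on $[0,1]$ is *admissible* if $V_k(0)=0$ and $V_k$ has a density $v_k$, with $\kappa\le v_1\le L$ and $0\le v_2\le L$. Step 1 uses the ordinary records to produce an admissible pair $\hat V(\cdot|x)$ for every $x$. Any density estimate becomes admissible after clipping. Its error is
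$$\varepsilon(x)^2=\max_k\sup_{t\le1}|\hat V_k(t|x)-V_k(t|x)|^2+\int_0^1\big(\hat v_1(t|x)-v_1(t|x)\big)^4dt.\tag{2}$$
When the true pair is admissible, $\varepsilon(x)$ is at most a constant times the $L^2(dt)$ error of $(\hat v_1,\hat v_2)$.

### 3.2 Step 2: Computation of the Margin

Given an admissible $V$ and $H\in\mathcal G$, solve the following equations for $a\in[0,A]$ and $s\in[0,1]$:
$$\tau(a)=V_1^{-1}\Big(a-\int_0^aH(u,J(1,u))\,du\Big),\qquad J(s,a)=V_2\big(s\wedge\tau(a)\big)-\int_0^aH(u,J(s,u))\,du.\tag{3}$$
Here $V_1^{-1}(q)=1$ for $q\ge V_1(1)$. We call the solution the *flow* of $(V,H)$. Let $h$ be the first level at which $\tau=1$, let $F:[0,1]\to[0,h]$ be the inverse of $\tau$, and put $\bar y(a)=J(1,a)$.

For the true inputs, $F=F_1(\cdot|x)$. Moreover, $J(s,a)$ is the mass of individuals who are censored by time $s\wedge\tau(a)$ and survive past level $a$ (Lemma 2). Thus (3) is a form of the differential equations of Carrière (1995).

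### 3.3 Step 3: Update from Verified Records

The algorithm maintains a working function $H_x\in\mathcal G$ for each $x$. Denote the flow of $(\hat V(\cdot|x),H_x)$ by $\tilde\tau_x,\tilde J_x,\tilde h_x,\tilde F_x,\tilde y_x$.

Take a fresh batch of verified records $i=1,\dots,M$, and abbreviate the subscript $X_i$ to $i$. If $T_{1i}\le1$, assign the coordinates
$$U_i=\tilde F_i(T_{1i}),\qquad Y_i=\tilde J_i(T_{2i},U_i)\quad(\text{the latter when }\Delta_i=2).$$
Record $i$ can reveal only the region below $\tilde y_i$. We count the available records by
$$N(u,y)=1+\#\{i:\ u\le\tilde h_i,\ y\le\tilde y_i(u)\}.$$
For a target $x$, a time $s\in[0,1]$ and a level $a\le\tilde h_x$, put
$$\psi(u,y)=\frac{\mathbb 1\{u\le a,\ y\le\tilde J_x(s,u)\}}{N(u,y)},$$
$$Z_x(s,a)=\sum_{i:\,T_{1i}\le1}\Big[\mathbb 1\{\Delta_i=2\}\,\psi(U_i,Y_i)-\int_0^{\tilde y_i(U_i)}\psi(U_i,y)\,H_x(U_i,dy)\Big].\tag{4}$$
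This compares the verified events with those predicted by $H_x$. The update $H_x^+$ is a measurably chosen minimizer over $H\in\mathcal G$ of
$$\Phi_x(H)=\sup_{s\le1,\ a\le\tilde h_x}e^{-\lambda a}\Big|\int_0^a(H-H_x)\big(u,\tilde J_x(s,u)\big)\,du-Z_x(s,a)\Big|.\tag{5}$$

**Algorithm 1** (Three-step algorithm)

1. Compute $\hat V$ from the ordinary records, and set $H_x=0$ for all $x$.
2. For $j=1,\dots,\lfloor\log_2(m+1)\rfloor$, take the next $2^{j-1}$ verified records and replace every $H_x$ by $H_x^+$.
3. Return $\hat F_1(t|x)=\tilde F_x(t)\wedge1$, computed from the final $H_x$.

**Remarks.** The initial value $H_x=0$ gives $\tilde F_x=\hat V_1(\cdot|x)$, the lower bound of Peterson (1976). Problem (5) is convex, and it needs to be solved only at the features of verified records and at test points. Statistic (4) adapts augmented inverse weighting (Robins & Rotnitzky, 1992) and one-step estimation (Bickel et al., 1993). The exponential weight is Bielecki's (1956) device for Volterra equations.

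## 4 Theoretical Analysis

**Assumption 1.** *The following conditions hold for every $x$.*

*(1) (Bounded densities and positivity.) The pair $V(\cdot|x)$ is admissible, and $\Pr(T>1\mid x)\ge\kappa$.*

*(2) (Copula.) On $[0,1-\kappa]^2$, the copula $C_x$ is continuously differentiable, $\partial_1C_x$ is $L$-Lipschitz for the $\ell^1$ norm, and $\partial_1C_x,\partial_2C_x\le1-\ell$.*

Condition (1) ensures $F_k(1|x)\le1-\kappa$, so only the square in (2) matters. For suitable constants, condition (2) follows from the copula condition in SADE's Assumption 1, which requires a $\mathcal C^2$ copula with density bounded away from zero. It covers the independence, Frank and gamma-frailty copulas. Like SADE's condition, it excludes positively correlated Gaussian copulas. We assume no overlap between the regions revealed by different features.

We can now define $G_x$ on its whole domain. For $a\le1-\kappa$, the map $Q_x(a,\cdot)$ has slope at least $\ell$ on $[0,1-\kappa]$. Let $b(a,y)$ be its inverse, set to $1-\kappa$ when $y$ is above its range. Put $G_x(a,y)=\partial_1C_x(a,b(a,y))$, and put $G_x(a,y)=G_x(1-\kappa,y)$ for $a>1-\kappa$. Since $Q_x$ is 1-Lipschitz in $a$, the function $b$ is $(1/\ell)$-Lipschitz. Hence $G_x\in\mathcal G$.

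**Theorem 1.** *There are constants $\lambda$ and $c$, depending only on $\kappa,\ell,L$, with the following property. Suppose that Assumption 1 holds and that $\hat V$ is admissible and independent of the $m\ge1$ verified records. For any $G\in\mathcal G$, put $\gamma(x)=\sup|G_x-G|$. Then Algorithm 1 satisfies*
$$\mathcal R(\hat F_1)\le c\Big(\|\varepsilon(X_0)\|+\|\gamma(X_0)\|+m^{-1/2}\Big).$$
*In particular, if the copula is common, then $\mathcal R(\hat F_1)\le c\big(\|\varepsilon(X_0)\|+m^{-1/2}\big)$.*

The algorithm does not use $G$, so the bound holds for the best choice of it. All dependence on the feature space enters through $\varepsilon$ and $\gamma$.

The proof is in Appendix B and rests on three facts.

- An error in the coordinates at one level affects the update only through an integral over later levels. The weight $e^{-\lambda a}$ therefore makes the update a contraction from any starting point.
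- Subtracting the predicted events in (4) reduces the remaining feedback to a product of two errors. Each factor is at most of the order of the square root of the current error.
- At a fixed level, the regions revealed by different patients are nested. The influence of one patient on another is governed by the reciprocal of the larger of their ranks in this nesting. Hardy's inequality bounds this influence without an overlap condition or a logarithmic loss.

## 5 Upper and Lower Bounds on the Minimax Risk

For $\beta>0$ and $\gamma_0\in[0,1]$, let $\mathcal P(\gamma_0)$ be the class of laws satisfying Assumption 1 and the following conditions:

- $X$ is uniform on $[0,1]^d$, and each $v_1(\cdot|x)$ is $L$-Lipschitz;
- for each $t\le1$, the functions $V_1(t|\cdot)$, $V_2(t|\cdot)$ and $F_1(t|\cdot)$ have $\beta$-Hölder norm at most $L$;
- $\sup|G_x-G_{x'}|\le\gamma_0$ for all $x,x'$.

The last condition is void when $\gamma_0=1$. A common copula satisfies it with $\gamma_0=0$.

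**Theorem 2.** *Fix $\beta$, $d$ and $\kappa\le e^{-3}$. Let $\ell$ be sufficiently small and $L$ sufficiently large. For all $1\le m\le n$ and $\gamma_0\in[0,1]$,*
$$\inf_{\hat F_1}\ \sup_{\mathcal P(\gamma_0)}\mathcal R(\hat F_1)\ \asymp\ n^{-\frac{\beta}{2\beta+d}}+m^{-1/2}+\min\Big\{\gamma_0,\ m^{-\frac{\beta}{2\beta+d}}\Big\},$$
*with constants depending only on $\beta,d,\kappa,\ell,L$. For $\gamma_0=0$, the same rate holds over the subclass with a common copula. The lower bounds remain valid if the statistician first sees $n+m$ ordinary records and then adaptively chooses up to $m$ censored individuals to trace.*

The proof is in Appendix C. The first term is the usual regression rate (Stone, 1982), and it persists even if the copula is known and nothing is censored. The other two terms persist however large $n$ is.

For example, take $\beta=1$ and $d=8$. With a common copula, verifying order $n^{1/5}$ records attains the uncensored rate $n^{-1/10}$. With an unrestricted conditional copula, attaining that rate requires verifying a constant fraction of the records.

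## 6 Conclusion

Under Assumption 1, survival analysis with an unknown common copula reduces to density estimation at an additive cost of $m^{-1/2}$, and this cost is unavoidable. The guarantee concerns two risks, a finite horizon, successful random verification and an error averaged over features. The algorithm uses the constants $\kappa,\ell,L$, and we have not optimized the dependence on them. We have not analyzed the numerical discretization of (3) and (5) or run experiments. Several distinct censoring causes, and copulas that are singular at the origin, remain open.

## A Properties of the Flow

In Appendices A and B, the constants in $\lesssim$ and $O(\cdot)$ depend only on $\kappa,\ell,L$. In particular, they do not depend on $\lambda$.

**Lemma 1.** *For admissible $V$ and $H\in\mathcal G$, system (3) has a unique solution, and $h\le A$. On $[0,h]$, the slope of $\tau$ lies in $[\ell/L,1/\kappa]$, and for almost every $t$,*
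$$F'(t)=\frac{v_1(t)}{1-H\big(F(t),\bar y(F(t))\big)}.\tag{6}$$
*Each $J(s,\cdot)$ is $(1+L/\kappa)$-Lipschitz. Each $J(\cdot,a)$ is continuous and nondecreasing, with $J(0,a)=0$ and $J(s,a)=\bar y(a)\le L$ for $s\ge\tau(a)$.*

*Proof.* The function $I(a)=\int_0^aH(u,J(1,u))\,du$ solves
$$I'=H\big(a,\,V_2(V_1^{-1}(a-I))-I\big),\qquad I(0)=0,$$
whose right side is Lipschitz. This determines $\tau$. The integral in the equation for $J(s,\cdot)$ then solves another Lipschitz equation. The slope of $a-I(a)$ lies in $[\ell,1]$. This gives $h\le L/\ell$, the slope bounds and (6), and the Lipschitz bound for $J(s,\cdot)$ follows.

Continuity in $s$ follows from Gronwall's inequality. Uniqueness gives $J(0,\cdot)=0$, and $J(s,a)=J(1,a)$ for $s\ge\tau(a)$.

For $s<s'$, the function $a\mapsto V_2(s'\wedge\tau(a))-V_2(s\wedge\tau(a))$ is nondecreasing. Since $H$ is nondecreasing in $y$, the difference $J(s',\cdot)-J(s,\cdot)$ has nonnegative derivative almost everywhere on the set where it is negative. It starts at zero, so it is never negative. ∎

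**Lemma 2.** *Under Assumption 1, the flow of $(V(\cdot|x),G_x)$ has $F=F_1(\cdot|x)$ on $[0,1]$. For $t\le1$ and $a=F(t)$,*
$$\Pr\big(\Delta=2,\ J(T_2,a)\le y\ \big|\ T_1=t,\ x\big)=G_x\big(a,\ y\wedge\bar y(a)\big).\tag{7}$$

*Proof.* Suppress $x$, and let
$$J^0(s,t)=\Pr(T_2\le s\wedge t,\ T_1>t)=Q\big(F_1(t),F_2(s\wedge t)\big).$$
By (1),
$$\Pr(T_2\le s\wedge t\mid T_1=t)=G_x\big(F_1(t),J^0(s,t)\big).\tag{8}$$
Ties before time 1 have probability zero, because $\partial_1C_x$ is continuous. Integrating (8) gives
$$V_1(t)=\int_0^t\big[1-G_x(F_1(r),J^0(1,r))\big]\,dF_1(r),$$
$$V_2(s\wedge t)=J^0(s,t)+\int_0^tG_x(F_1(r),J^0(s,r))\,dF_1(r).$$
The first identity shows that $F_1$ is strictly increasing on $[0,1]$. After the substitution $a=F_1(t)$, the two identities become (3). Uniqueness yields $F=F_1$ and $J(s,F(t))=J^0(s,t)$.

For $0\le y<\bar y(a)$, apply (8) at the largest $s$ with $J(s,a)=y$. For $y\ge\bar y(a)$, apply it at $s=1$. For $y<0$, both sides of (7) vanish. ∎

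## B Proof of Theorem 1

### B.1 Deterministic Estimates

Fix $x$ and $H\in\mathcal G$. Quantities without a tilde belong to the true flow of $(V(\cdot|x),G_x)$. Quantities with a tilde belong to the flow of $(\hat V(\cdot|x),H)$. Define
$$f_s(u)=(H-G)(u,J(s,u)),\qquad D(a)=\sup_{s\le1}\ \sup_{a'\le a\wedge h}\Big|\int_0^{a'}f_s(u)\,du\Big|,$$
$$\mathcal E(a)=D(a)+\varepsilon(x)+\gamma(x).$$
The function $\mathcal E$ is nondecreasing and bounded by a constant. Hence $\mathcal E^2\lesssim\mathcal E\lesssim\sqrt{\mathcal E}$.

**Lemma 3.** *The following bounds hold.*

*(a) $D(a)^2\le2\int_0^aD$ for all $a$, and $f_s(a)^2\lesssim D(a)$ for $a\le h$.*

*(b) $|\tilde F(t)-F(t)|\lesssim\mathcal E\big(\tilde F(t)\wedge F(t)\big)$ for $t\le1$.*

*(c) $\sup_s|\tilde J(s,a)-J(s,a)|\lesssim\mathcal E(a)$ for $a\le h\vee\tilde h$.*

*(d) $\sup_{0\le y\le\tilde y(a)}|(H-G)(a,y)|^2\lesssim\mathcal E(a)$ for $a\le\tilde h$.*

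*Proof.* (a) The function $D$ is nonnegative and 1-Lipschitz with $D(0)=0$, which gives the first bound. The second is a Landau-type inequality. The function $f_s$ has a Lipschitz constant $c_1\lesssim1$, and $f_s(0)=0$. If $|f_s(a)|=p$, then $p\le c_1a$, and
$$\frac{p^2}{2c_1}\le\Big|\int_{a-p/c_1}^af_s\Big|\le2D(a).$$

(b), (c) Let $g(a)=\sup_s|\tilde J(s,a)-J(s,a)|$. For $a\le h$,
$$\Big|\int_0^aH(u,\tilde J(s,u))\,du-\int_0^aG_x(u,J(s,u))\,du\Big|\le\Lambda\int_0^ag+D(a)+\gamma(x).$$
The maps $\hat V_1^{-1}$ and $V_1^{-1}$ are $(1/\kappa)$-Lipschitz and differ by at most $\varepsilon(x)/\kappa$. Subtracting the two systems (3) gives
$$|\tilde\tau(a)-\tau(a)|+g(a)\lesssim\int_0^ag+\mathcal E(a).$$
By Gronwall's inequality, the left side is $O(\mathcal E(a))$ for $a\le h$.

Now take $a=\tilde F(t)\wedge F(t)\le h$. The lower slope bound in Lemma 1 gives
$$|\tilde F(t)-F(t)|\le(L/\ell)\,|\tilde\tau(a)-\tau(a)|,$$
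which proves (b). At $t=1$ this reads
$$|\tilde h-h|\lesssim\mathcal E(\tilde h\wedge h).\tag{9}$$
Both flows are Lipschitz in $a$, so (9) extends the bound on $g$ to $h<a\le\tilde h$. This proves (c).

(d) Write $y=\tilde J(s,a)$ for some $s$, and put $a'=a\wedge h$. By (c) and (9), the point $(a,y)$ is within $O(\mathcal E(a))$ of $(a',J(s,a'))$. By (a) and the Lipschitz property, $|(H-G)(a,y)|\lesssim\sqrt{D(a)}+\mathcal E(a)$. ∎

Next consider a verified record with feature $x$ and coordinates $U=\tilde F(T_1)$ and $Y=\tilde J(T_2,U)$. Let $\rho$ be the density of $U$ on the event $\{T_1\le1\}$. For $u\le\tilde h$, put
$$\Gamma(u,y)=\Pr(\Delta=2,\ Y\le y\mid U=u),\qquad\omega(u)=\big(\hat v_1-v_1\big)^2(\tilde\tau(u)),$$
and put $\omega(u)=0$ for $u>\tilde h$.

**Lemma 4.** *For almost every $u\le\tilde h$,*
$$\sup_y\big|\Gamma(u,y)-G(u,y\wedge\tilde y(u))\big|\lesssim\mathcal E(u),\qquad\rho(u)\lesssim1,\qquad(\rho(u)-1)^2\lesssim\mathcal E(u)+\omega(u).$$
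*Moreover, $\int_0^A\omega^2\lesssim\varepsilon(x)^2$.*

*Proof.* Put $t=\tilde\tau(u)$ and $a=F(t)$. Lemma 3(b) and (c) give
$$|a-u|+\sup_s|\tilde J(s,u)-J(s,a)|\le\delta,\qquad\text{with }\delta\lesssim\mathcal E(u).$$
By (7), $\Gamma(u,y)$ lies between $G_x(a,(y-\delta)\wedge\bar y(a))$ and $G_x(a,(y+\delta)\wedge\bar y(a))$. Both are within $O(\delta)+\gamma(x)$ of $G(u,y\wedge\tilde y(u))$. This proves the first bound.

By (6),
$$\rho(u)=\frac{F'(t)}{\tilde F'(t)}=\frac{v_1(t)}{\hat v_1(t)}\cdot\frac{1-H(u,\tilde y(u))}{1-G_x(a,\bar y(a))}\le\frac{L}{\kappa\ell}.$$
The first factor is $1+O(\sqrt{\omega(u)})$. By Lemma 3(d), the second is $1+O(\sqrt{\mathcal E(u)})$. The last claim follows from (2) and $\tilde F'\le L/\ell$. ∎

### B.2 Exchangeability

Consider one update with a batch of size $M$. Conditionally on Step 1 and the earlier batches, the rule $x\mapsto H_x$ is fixed, and $X_0,X_1,\dots,X_M$ are i.i.d. We use the subscript $j$ for quantities attached to $X_j$.

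At level $u$, call $j\in\{0,\dots,M\}$ *active* if $u\le\tilde h_j$. For an active $j$, let $r_j(u)$ be the number of active $l$ with $\tilde y_l(u)\ge\tilde y_j(u)$. If $0$ and $i\ge1$ are both active, then
$$N(u,\tilde y_0(u))=r_0(u),\qquad k_i(u):=\frac1{N\big(u,\tilde y_0(u)\wedge\tilde y_i(u)\big)}=\frac1{\max\{r_0(u),r_i(u)\}}.$$
Otherwise put $k_i(u)=0$. We interpret $1/r_0(u)$ as zero when $0$ is inactive. For a nonnegative function $g$ of the feature, which may depend on the earlier data, write
$$\mathcal K_ug=\sum_{i=1}^Mk_i(u)\,g(X_i).$$

**Lemma 5.** *For each $u$ and $y$, and for $p\in\{2,4\}$,*
$$\|\mathcal K_ug\|_p\le6\|g(X_0)\|_p,\qquad\|1/r_0(u)\|^2\le\frac2M,\qquad\mathbb E\,\frac{\mathbb 1\{u\le\tilde h_0,\ y\le\tilde y_0(u)\}}{N(u,y)}\le\frac1M.$$

*Proof.* By exchangeability, each expectation is unchanged if we average over the $M+1$ choices of the test index. Sort the active indices by decreasing $\tilde y_j(u)$. Each $r_j$ is at least the position of $j$ in this order.

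The matrix $(1/\max\{i,j\})_{i,j\ge1}$ is entrywise at most the Cesàro matrix plus its transpose. Hardy's inequality states that the Cesàro matrix has $\ell^p$ norm at most $p/(p-1)$ (Hardy et al., 1952, Theorem 326). By duality, its transpose has norm at most $p$. Since $p+p/(p-1)\le6$, the first bound follows.

The second bound follows from $\sum_jj^{-2}\le2$. For the third, suppose that $q\ge1$ active indices satisfy $y\le\tilde y_j(u)$. Each of them contributes $1/q$ when it is the test index, so their contributions sum to one. ∎

### B.3 Contraction of One Update

Let $D_0$ and $D_0^+$ be the discrepancies of $H_0=H_{X_0}$ and of its update $H_0^+$. Put
$$D^*=\sup_{a\le A}e^{-\lambda a}D_0(a),\qquad D^{+*}=\sup_{a\le A}e^{-\lambda a}D_0^+(a),\qquad\eta=\|\varepsilon(X_0)+\gamma(X_0)\|.$$
Then
$$\|\mathcal E_0(u)\|\le e^{\lambda u}\|D^*\|+\eta.\tag{10}$$

**Proposition 1.** *There is a constant $c_0$, depending only on $\kappa,\ell,L$, such that for every $\lambda\ge1$,*
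$$\|D^{+*}\|\le c_0\lambda^{-1/2}\|D^*\|+c_\lambda\big(\eta+M^{-1/2}\big),$$
*where $c_\lambda$ depends only on $\kappa,\ell,L,\lambda$.*

*Proof.* Let $\mathcal F$ be generated by the earlier data and $X_0,\dots,X_M$. Given $\mathcal F$, the summands of $Z_0$ are independent.

We use an elementary bound. Suppose that $\phi\ge0$ has intervals as its superlevel sets, and that $\Gamma,\Gamma'$ are distribution functions of finite measures. Integrating over the superlevel sets gives
$$\Big|\int\phi\,d(\Gamma-\Gamma')\Big|\le2\sup\phi\cdot\sup|\Gamma-\Gamma'|.\tag{11}$$

**Bias.** Fix $s$ and $u\le a\le\tilde h_0$. For an active $i\ge1$, put
$$\phi_i(y)=\psi(u,y)\,\mathbb 1\{0\le y\le\tilde y_i(u)\},\qquad\mu_i(u)=\int\phi_i(y)\,(G-H_0)(u,dy).$$
For an inactive $i$, put $\phi_i=0$ and $\mu_i=0$. The function $\phi_i$ is nondecreasing on an interval, vanishes outside it, and is at most $k_i(u)$. Thus (11) and Lemma 4 give
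$$\mathbb E[Z_0(s,a)\mid\mathcal F]=\sum_i\int_0^{a\wedge\tilde h_i}\rho_i(u)\big[\mu_i(u)+O\big(k_i(u)\mathcal E_i(u)\big)\big]\,du.$$

On $[0,\tilde J_0(s,u)]$ we have $\sum_i\phi_i=1-1/N$ and $N\ge r_0(u)$. Therefore
$$\sum_i\mu_i(u)=(G-H_0)\big(u,\tilde J_0(s,u)\big)+O\big(1/r_0(u)\big).$$
Also, $\phi_i$ is supported in $[0,\tilde y_0(u)]$. Applying (11) on that interval, Lemma 3(d) gives $|\mu_i(u)|\lesssim k_i(u)\sqrt{\mathcal E_0(u)}$.

Write $\rho_i=1+(\rho_i-1)$. Uniformly in $s$, we obtain
$$\Big|\mathbb E[Z_0(s,a)\mid\mathcal F]-\int_0^a(G-H_0)\big(u,\tilde J_0(s,u)\big)\,du\Big|\lesssim\int_0^aB(u)\,du,\tag{12}$$
where
$$B(u)=\frac1{r_0(u)}+\mathcal K_u\mathcal E(u)+\sqrt{\mathcal E_0(u)}\ \mathcal K_ug_u,\qquad g_u(x)=|\rho_x(u)-1|\,\mathbb 1\{u\le\tilde h_x\}.$$
By Hölder's inequality, Lemma 5 with $p=4$, and Lemma 4,
$$\big\|\sqrt{\mathcal E_0(u)}\,\mathcal K_ug_u\big\|\lesssim\|\mathcal E_0(u)\|^{1/2}\,\|g_u(X_0)^2\|^{1/2}\lesssim\|\mathcal E_0(u)\|+\|\omega_0(u)\|.$$
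Together with Lemma 5 for $p=2$, this gives
$$\|B(u)\|\lesssim M^{-1/2}+\|\mathcal E_0(u)\|+\|\omega_0(u)\|.$$

Let $B^*=\sup_ae^{-\lambda a}\int_0^aB$. By the Cauchy–Schwarz inequality,
$$(B^*)^2\le\frac1{2\lambda}\int_0^Ae^{-2\lambda u}B(u)^2\,du.$$
Using (10) and the last claim of Lemma 4, we conclude that
$$\|B^*\|\lesssim\lambda^{-1/2}\big(\|D^*\|+\eta+M^{-1/2}\big).\tag{13}$$

**Fluctuation.** Let
$$W=\sup_{s\le1,\ a\le\tilde h_0}\big|Z_0(s,a)-\mathbb E[Z_0(s,a)\mid\mathcal F]\big|.$$
We treat the two terms of (4) separately.

Since $\tilde J_0(\cdot,u)$ is continuous and nondecreasing, the first term has the form
$$\sum_iw_i\,\mathbb 1\{U_i\le a,\ S_i\le s\}.$$
Here
$$w_i=\frac{\mathbb 1\{T_{1i}\le1,\ \Delta_i=2,\ U_i\le\tilde h_0,\ Y_i\le\tilde y_0(U_i)\}}{N(U_i,Y_i)},$$
and, when $w_i>0$, $S_i$ is the least $s$ with $Y_i\le\tilde J_0(s,U_i)$. The triples $(w_i,U_i,S_i)$ are independent given $\mathcal F$.

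Symmetrize with independent random signs, and condition on the triples. The supremum over $s$ of the absolute signed sum is a submartingale in $a$. At the largest $a$, the signed sum is a martingale in $s$. Applying Doob's $L^2$ inequality twice, as in Cairoli (1970), bounds the expected squared supremum of the centered first term by $64\sum_i\mathbb Ew_i^2$.

Take $\phi_i$ with $s=1$ and $a=\tilde h_0$. Apply (11) to $\phi_i^2$, and use Lemma 4 and $G(u,dy)\le\Lambda\,dy$. We have $\sum_i\phi_i^2\le1/N$ and $k_i\le1/r_0$, so
$$\sum_i\mathbb E[w_i^2\mid\mathcal F]\lesssim\int_0^{\tilde h_0}\Big[\int_0^{\tilde y_0(u)}\frac{dy}{N(u,y)}+\frac{\mathcal K_u\mathcal E(u)}{r_0(u)}\Big]du.\tag{14}$$

For the second term of (4), draw auxiliary variables $Y_i'$ independently from $H_0(U_i,\cdot)$, placing the remaining mass at infinity. That term is the conditional expectation, given the data, of
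$$\sum_{i:\,T_{1i}\le1}\mathbb 1\{Y_i'\le\tilde y_i(U_i)\}\,\psi(U_i,Y_i').$$
By Jensen's inequality it suffices to bound this sum, which has the same form as the first term. Since $H_0(u,dy)\le\Lambda\,dy$, its weights also satisfy (14).

Lemma 5, the Cauchy–Schwarz inequality and (10) now give
$$\|W\|^2\lesssim M^{-1}+M^{-1/2}\big(e^{\lambda A}\|D^*\|+\eta\big).$$
Using $\sqrt{pq}\le p+q$, we obtain
$$\|W\|\lesssim\lambda^{-1/2}\|D^*\|+\eta+\lambda^{1/2}e^{\lambda A}M^{-1/2}.\tag{15}$$

**The new discrepancy.** Put $\Xi=W+B^*$. By (12), $\Phi_{X_0}(G)\lesssim\Xi$. Since $G\in\mathcal G$ and $H_0^+$ is a minimizer, also $\Phi_{X_0}(H_0^+)\lesssim\Xi$. Hence
$$\sup_s\Big|\int_0^a(H_0^+-G)\big(u,\tilde J_0(s,u)\big)\,du\Big|\lesssim\Xi e^{\lambda a}\qquad(a\le\tilde h_0).$$
Replacing $\tilde J_0$ by $J_0$ costs $O(\int_0^a\mathcal E_0)$, by Lemma 3(c). Thus, for $a\le h_0\wedge\tilde h_0$,
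$$D_0^+(a)\lesssim\Xi e^{\lambda a}+\int_0^aD_0(u)\,du+\varepsilon(X_0)+\gamma(X_0).\tag{16}$$

If the working horizon is too short, it remains to treat $\tilde h_0<a\le h_0$. Put $\delta=h_0-\tilde h_0$. Lemma 3(a), applied to $H_0^+$, shows that the integrand defining $D_0^+$ is $O\big(D_0^+(\tilde h_0)^{1/2}+\delta\big)$ on $[\tilde h_0,h_0]$. Hence
$$D_0^+(a)\lesssim D_0^+(\tilde h_0)+\delta^2.$$
By (9) and Lemma 3(a), applied to $H_0$,
$$\delta^2\lesssim\mathcal E_0(\tilde h_0)^2\lesssim\int_0^{\tilde h_0}D_0(u)\,du+\varepsilon(X_0)+\gamma(X_0).$$
So (16) holds on $[0,h_0]$. Since $D_0^+$ is constant beyond $h_0$, it holds on $[0,A]$.

Multiply (16) by $e^{-\lambda a}$ and take the supremum:
$$D^{+*}\lesssim W+B^*+\lambda^{-1}D^*+\varepsilon(X_0)+\gamma(X_0).$$
Substituting (13) and (15) proves the proposition. ∎

*Proof of Theorem 1.* Choose $\lambda=\max\{1,16c_0^2\}$. Let $\mathcal D_j$ be the value of $\|D^*\|$ after $j$ batches. Then $\mathcal D_0\le1$, and Proposition 1 gives
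$$\mathcal D_j\le\tfrac14\mathcal D_{j-1}+c_\lambda\big(\eta+2^{-(j-1)/2}\big).$$
With $\nu=\lfloor\log_2(m+1)\rfloor$, summing the geometric series yields
$$\mathcal D_\nu\le4^{-\nu}+4c_\lambda\big(\eta+2^{-\nu/2}\big).$$
We have $2^{\nu}>m/2$. Finally, Lemmas 2 and 3(b) give $\mathcal R(\hat F_1)\lesssim e^{\lambda A}\mathcal D_\nu+\eta$, which completes the proof. ∎

## C Proof of Theorem 2

In this appendix, constants may also depend on $\beta$ and $d$.

### C.1 Upper Bound

Partition $[0,1]^d$ into cubes of side $\delta$, with $1/\delta$ an integer. Let $\Pi$ be the kernel of the orthogonal projection onto piecewise polynomials of degree at most $\lfloor\beta\rfloor$. From the ordinary records, compute
$$\bar V_k(t|x)=\frac1n\sum_{i=1}^n\Pi(x,X_i)\,\mathbb 1\{T^{(i)}\le t,\ \Delta^{(i)}=k\}.$$
The projection reproduces polynomials and is bounded in the uniform norm, so the bias is $O(\delta^\beta)$ uniformly in $(t,x)$. By symmetrization and Doob's inequality in $t$, the expected squared supremum of the centered part is
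$$O\big(n^{-1}\,\mathbb E\,\Pi(x,X)^2\big)=O\big(1/(n\delta^d)\big).$$
Choose $\delta\asymp n^{-1/(2\beta+d)}$.

Let $\hat V(\cdot|x)$ be a uniformly nearest point to $\bar V(\cdot|x)$ in the compact set of admissible pairs whose first density is $L$-Lipschitz. The true pair belongs to this set, so the uniform error at most doubles.

The difference $\hat v_1-v_1$ is $2L$-Lipschitz and bounded by $L$. If its absolute value equals $p$ at some point, it keeps its sign and has absolute value at least $p/2$ on an adjacent interval of length $p/(4L)$. Hence
$$\sup|\hat v_1-v_1|^2\le16L\sup|\hat V_1-V_1|.$$
It follows from (2) that $\|\varepsilon(X_0)\|\lesssim n^{-\beta/(2\beta+d)}$. Theorem 1, with $G=G_{x'}$ for any fixed $x'$, gives
$$\mathcal R(\hat F_1)\lesssim n^{-\beta/(2\beta+d)}+m^{-1/2}+\gamma_0.$$

If $\gamma_0>m^{-\beta/(2\beta+d)}$, apply the projection estimator instead to the responses $\mathbb 1\{T_{1i}\le t\}$ of the verified records. The same calculation gives risk $O(m^{-\beta/(2\beta+d)})$. This proves the upper bound.

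### C.2 Lower Bound

We work in the adaptive experiment, which can simulate the original one. It suffices to bound each of the three terms separately, using only the loss at $t=1$.

We use the following form of Assouad's method (Tsybakov, 2009, Chapter 2). Let laws $P_\sigma$ be indexed by $\sigma\in\{0,1\}^q$, and let $\sigma^j$ be $\sigma$ with coordinate $j$ flipped. Suppose that the target on the $j$th of $q$ disjoint cubes depends only on $\sigma_j$, and that flipping $\sigma_j$ changes it by at least $\xi$ in squared $L^2$ norm. If the average of $\mathrm{KL}(P_\sigma,P_{\sigma^j})$ over $\sigma$ and $j$ is at most $1/2$, then the maximal squared risk is at least $q\xi/16$. Indeed, Pinsker's and Jensen's inequalities bound the average total variation distance by $1/2$, and each coordinate is a two-point testing problem.

Let $\varphi_1,\dots,\varphi_q$, with $q=\delta^{-d}$, be rescaled copies of a fixed nonzero smooth bump with values in $[0,1]$. They are supported inside the cubes of side $\delta$. For $z\le\delta^\beta$, the functions
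$$\theta_\sigma(x)=1+z\sum_j\sigma_j\varphi_j(x)\in[1,2]$$
have bounded $\beta$-Hölder norm. So do their compositions with the smooth maps below. Throughout, $c_2>0$ is a sufficiently small constant.

**The term $n^{-\beta/(2\beta+d)}$.** Given $x$, let $T_1$ and $T_2$ be independent exponential variables with rates $\theta_\sigma(x)$ and $1$. These laws have a common copula and belong to $\mathcal P(0)$.

Even if both times are revealed for all $n+m\le2n$ individuals, flipping one coordinate gives divergence $O(nz^2\delta^d)$. It changes $F_1(1|\cdot)$ by an amount of order $z^2\delta^d$ in squared norm. Taking $\delta\asymp n^{-1/(2\beta+d)}$ and $z=c_2\delta^\beta$ proves the bound.

**An observationally equivalent family.** For $\theta\in[1,2]$, let
$$\Pr(T_1>t_1,\ T_2>t_2)=\Big(\frac{e^{2\theta t_1}+e^{2\theta t_2}}2\Big)^{-1/\theta}.\tag{17}$$
Its survival copula is the Clayton copula with parameter $\theta$. The corresponding copula is smooth in $\theta$ and in its arguments on $[0,1)^2$, and has positive density there. It therefore satisfies Assumption 1(2) uniformly in $\theta$, for small $\ell$ and large $L$. The inverse $b(a,y)$ of Section 4 is Lipschitz in $\theta$, and hence so is the function in (1), in the uniform norm.

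This family has three further properties.

First, symmetry and the diagonal of (17) give $V_1(t)=V_2(t)=(1-e^{-2t})/2$ for every $\theta$. Assumption 1(1) holds, and ordinary records contain no information about $\theta$.

Second, $F_1(1)=1-\exp\{-\chi(\theta)/\theta\}$, where $\chi(\theta)=\log((e^{2\theta}+1)/2)$. Since $\chi$ is strictly convex with $\chi(0)=0$, the derivative of $F_1(1)$ in $\theta$ is bounded away from zero on $[1,2]$.

Third, differentiating (17) in $t_2$ gives
$$\Pr(T_1>s+r\mid T_2=s,\ \Delta=2)=\Big(\frac{e^{2\theta r}+1}2\Big)^{-1-1/\theta}.$$
This law does not depend on $s$ and has uniformly exponential tails. The second $\theta$-derivative of its log density is $O(1+r^2)$, and its score has mean zero. By Taylor's formula, one tracing contributes divergence $O((\theta-\theta')^2)$, whichever individual is chosen.

**The term $m^{-1/2}$.** Compare the constant functions $\theta\equiv1$ and $\theta\equiv1+c_2m^{-1/2}$ in (17). Both give a common copula. By the chain rule, the divergence between the transcripts of any adaptive design is $O(c_2^2)$. The targets differ by an amount of order $m^{-1/2}$. The two-point case $q=1$ of the method above proves the bound.

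**The term $\min\{\gamma_0,m^{-\beta/(2\beta+d)}\}$.** Use (17) with $\theta=\theta_\sigma(x)$, and take
$$\delta\asymp m^{-1/(2\beta+d)},\qquad z=c_2\min\{\gamma_0,\delta^\beta\}.$$
These laws belong to $\mathcal P(\gamma_0)$. Let $m_j$ be the number of individuals traced in cube $j$. The chain rule gives
$$\sum_j\mathrm{KL}(P_\sigma,P_{\sigma^j})\lesssim z^2\sum_j\mathbb E_\sigma m_j\le z^2m.$$
The average divergence is therefore $O(z^2m\delta^d)=O(c_2^2)$. Flipping one coordinate changes the target by an amount of order $z^2\delta^d$ in squared norm. Assouad's method gives risk at least a constant times $z$, which completes the proof. ∎
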